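\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{{\rm\bf E}}
\newcommand{\prob}{{\rm\bf P}}
\newcommand{\Leb}{{\rm Leb}}
\newcommand{\dN}{{\mathbb N}}
\newcommand{\dZ}{{\mathbb Z}}
\newcommand{\dQ}{{\mathbb Q}}
\newcommand{\dR}{{\mathbb R}}
\newcommand{\rmd}{{\rm d}}
\newcommand{\calB}{{\cal B}}
\newcommand{\calF}{{\cal F}}
\newcommand{\calP}{{\cal P}}
\newcommand{\calU}{{\cal U}}
\newcommand{\calV}{{\cal V}}
\newcommand{\calW}{{\cal W}}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\pure}{pure}
\DeclareMathOperator{\ess}{ess}
\DeclareMathOperator{\mix}{mix}
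\DeclareMathOperator{\val}{val}

\title{Guessing a Reactive Random Function\\ and Continuous-Time Games without Time Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study two-player zero-sum repeated games in continuous time, with standard Borel action sets and bounded Borel payoffs. Strategies need not have a time grid. They are only required to be strictly causal, that is, never to react instantaneously.
We show that the minmax value in Borel mixed strategies is the infimum of the payoff ceilings that the minimizer can enforce almost surely in the one-shot game. For finite games this is the minmax value in pure strategies, which extends a theorem of Rainer and Solan.
If universally measurable strategies are allowed, the minmax value becomes the one-shot minmax value in mixed strategies.
Thus Matching Pennies has minmax value $1$ in the first class and value $1/2$ in the second.
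Both results extend to discounted differential games whose data are bounded, Borel, and uniformly Lipschitz in the state.
\end{abstract}

\section{Introduction}

In continuous time, a pair of non-anticipative strategies may be consistent with many plays or with none. Models of repeated games therefore restrict the speed at which players react, see, e.g., Simon and Stinchcombe (1989) and Bergin and MacLeod (1993).
Rainer and Solan (2024) considered mixed strategies \emph{with delay}: a player draws a locally finite time grid before the game starts, and takes her opponent's past play into account only at the points of this grid.
They proved that, for games with finitely many actions, the minmax value in this class is the minmax value in pure strategies of the one-shot game, and they suggested looking for an analogous construction in differential games.

For differential games, the value exists under Isaacs' condition, see Evans and Souganidis (1984), and Cardaliaguet (2007) for random strategies with delay.
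Without this condition, Buckdahn, Li, and Quincampoix (2013) obtained a value in mixed strategies as a limit of games in which both players use one common grid. S\^irbu (2014) obtained a value for stochastic differential games by interpreting continuous-time mixing through a martingale problem.
Reconstructing the opponent's control with a short lag is also used in control against disturbances from a compact set of functions, see Kryazhimskii (1991) and Serkov (2014).

In this paper we dispense with grids. We require only that strategies be \emph{strictly causal}: if two controls of the opponent coincide up to time $t$, then the responses to them coincide up to some later time, which may depend on both controls.
This condition is known to yield a unique play (Naundorf, 2000; Matsikoudis and Lee, 2015, where such maps are called strictly contracting).
It lets a player speed up whenever she finds that she is being predicted, and do so infinitely often in finite time.

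As in Rainer and Solan (2024), we call the minimizer Aqua and the maximizer Bard. Their action sets $A$ and $B$ are nonempty standard Borel spaces, and $g : A \times B \to \dR$ is a bounded Borel payoff function. Denote by $\calP(A)$ the set of probability distributions on $A$, and set
\begin{align*}
\pure(g) &:= \inf_{a \in A}\ \sup_{b \in B}\ g(a,b),\\
\ess(g) &:= \inf\bigl\{ c \in \dR \colon \exists m \in \calP(A)\ \ \forall b \in B,\ \ m(\{a \colon g(a,b) > c\}) = 0 \bigr\},\\
\mix(g) &:= \inf_{m \in \calP(A)}\ \sup_{b \in B} \int_A g(a,b)\, m(\rmd a).
\end{align*}
We call $\ess(g)$ the \emph{essential minmax value}. One has $\mix(g) \leq \ess(g) \leq \pure(g)$, and $\ess(g) = \pure(g)$ for finite games. We prove the following.
\begin{itemize}
\item In Borel mixed strictly causal strategies, the minmax value of the repeated game is $\ess(g)$ (Theorem~\ref{th:borel}). Bard's good response is pure and has a deterministic well-ordered grid. No countable bound on the order type of this grid suffices when $\mix(g) < \ess(g)$ (Proposition~\ref{prop:sharp}).
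\item In universally measurable mixed strictly causal strategies, the minmax value is $\mix(g)$ (Theorem~\ref{th:universal}). In particular, every finite zero-sum game played in continuous time has a value in this class.
\item For discounted differential games with bounded Borel data that are uniformly Lipschitz in the state, the two minmax values solve the Hamilton--Jacobi equations built from $\ess$ and from $\mix$ (Theorem~\ref{th:diff}). The first statement also holds for mixed strategies with delay, which answers the question of Rainer and Solan for these games. For compact action sets and continuous data, the second gives a value without Isaacs' condition and without a common grid.
\end{itemize}
The first result also covers games with finitely many players in which the player under consideration has at most countably many actions, or a payoff that is lower semicontinuous in her own action (Corollary~\ref{cor:many}). The other results are proved for two players.

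The difficulty is already visible in Matching Pennies. If Aqua's control does not depend on Bard's, then Bard matches it by copying it with a small lag. A strictly causal Aqua, however, may notice the lag and outrun it, so that Bard has to choose a smaller lag, and so on. Bard pays for each such change. She can keep the total cost small if she knows in advance a countable ordinal that bounds the number of changes. We show that, for a Borel strategy, the boundedness theorem for well-founded relations supplies this ordinal. A universally measurable strategy can escape every such bound.

Section~\ref{sec:guess} treats the guessing of a random function that does not react.
Section~\ref{sec:match} defines the strategies and constructs Bard's response to a reacting opponent.
Sections~\ref{sec:borel} and~\ref{sec:universal} determine the minmax value of repeated games in the two classes, and Section~\ref{sec:diff} deals with differential games.

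\section{The Guessing a Random Function Game}
\label{sec:guess}

In this section we extend the guessing game of Rainer and Solan (2024) to general action sets.
Fix default actions $a_0 \in A$ and $b_0 \in B$, a horizon $T>0$, and a Borel set $R \subseteq A \times B$. We regard $b$ as a correct guess of $a$ if $(a,b) \in R$, and write $R_b := \{a \colon (a,b) \in R\}$.

Aqua chooses a probability space $(\Omega,\calF,\prob)$ and a jointly measurable process $u : \Omega \times \dR_+ \to A$.
Bard, who knows this choice but not $\omega$, produces a function $v : \dR_+ \to B$ while observing $u$ with a positive lag of her choice. She wants to minimize the expectation of
\[ \err_T(u,v) := \Leb\bigl(\{ t \in [0,T] \colon (u_t,v_t) \notin R\}\bigr). \]

Call $R$ \emph{matchable} if for every $m \in \calP(A)$ there is $b \in B$ with $m(R_b) > 0$.
Suppose that $R$ is matchable, fix $\eta > 0$, and let $m$ be the distribution of $u_t$ when $t$ is uniform on $[0,T]$ and independent of $\omega$.
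Among the countable unions of sets $R_b$ there is one of maximal $m$-measure. Its complement is null, since otherwise matchability, applied to $m$ conditioned on the complement, would allow us to increase the measure.
Hence there is a Borel map $\chi : A \to B$ with finite range such that $m(\{a \colon (a,\chi(a)) \notin R\}) \leq \eta/(2T)$.

For $\delta > 0$, define the \emph{lag rule} $L$ by
\[ L(u)_t := b_0 \quad (t < \delta), \qquad L(u)_t := \chi(u_{t-\delta}) \quad (t \geq \delta). \]
Then
\[ \E[\err_T(u,L(u))] \leq \delta + \frac{\eta}{2} + \E\bigl[\Leb(\{t \in [\delta,T] \colon \chi(u_t) \neq \chi(u_{t-\delta})\})\bigr]. \]
Since $\chi$ has finite range and translations are continuous in $L^1$, the last term tends to $0$ with $\delta$, by bounded convergence. We have proved the following.

\begin{proposition}
\label{prop:static}
If $R$ is matchable, then for every jointly measurable process $u$ and all $T,\eta > 0$ there is a lag rule $L$ with $\E[\err_T(u,L(u))] \leq \eta$.
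\end{proposition}

\section{The Continuous-Time Matching Game}
\label{sec:match}

We now let Aqua react to Bard's guesses. Bard's loss is still $\err_T(u,v)$.

\begin{definition}[controls]
A \emph{control} of Aqua is a measurable function $u : \dR_+ \to A$, up to equality almost everywhere. The set of her controls is $\calU$. The set $\calV$ of Bard's controls is defined likewise.
\end{definition}

Using a Borel isomorphism, identify $A$ with a compact subset of $[0,1]$, and set $d_t(u,u') := \int_0^t e^{-s}|u_s - u'_s|\,\rmd s$ for $t \in [0,\infty]$.
The space $(\calU,d_\infty)$ is Polish, and its Borel $\sigma$-algebra $\calB(\calU)$ does not depend on the identification. We fix a jointly Borel version of $(u,t) \mapsto u_t$, obtained for instance by differentiating $t \mapsto \int_0^t u_s\,\rmd s$. Random controls and jointly measurable processes can then be used interchangeably.

We write $u =_t u'$ if $u = u'$ a.e.\ on $[0,t]$, and set $\Delta(u,u') := \sup\{t \colon u =_t u'\} \in [0,\infty]$. Thus $u =_t u'$ if and only if $\Delta(u,u') \geq t$, if and only if $d_t(u,u') = 0$. In particular, $\Delta$ is Borel.
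We denote by $[u]_s$ the control that equals $u$ before time $s$ and the default action afterwards. The same notation is used for $\calV$ and for pairs of controls.

\begin{definition}[strategies]
A map $\sigma$ from one set of controls to another is \emph{strictly causal} if
\[ \Delta(\sigma(v),\sigma(v')) > \Delta(v,v') \qquad \mbox{whenever } v \neq v'. \]
A \emph{strategy} of Aqua is a strictly causal map $\calV \to \calU$, and a strategy of Bard is a strictly causal map $\calU \to \calV$.
\end{definition}

\begin{definition}[grids]
A \emph{grid} is a closed, unbounded, well-ordered set $\theta \subset \dR_+$ that contains $0$. For $s \in \theta$, let $s^+$ be the next point of $\theta$.
A map $\sigma$ \emph{has the grid $\theta$} if $v =_s v'$ implies $\sigma(v) =_{s^+} \sigma(v')$, for all $s \in \theta$ and all $v,v'$.
It is a \emph{strategy with delay} if it has a locally finite grid.
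It is \emph{finitely revising} if for every $v$ there is a locally finite grid $\theta(v)$ such that the same implication holds for all $s \in \theta(v)$ and all $v'$.
\end{definition}

All these maps are strictly causal: if $v =_t v'$, use the last grid point $s \leq t$. For the same reason, a map with the grid $\theta$ also has every grid that contains $\theta$.

A map on a measurable space is \emph{universally measurable} if it is measurable for the completion of the $\sigma$-algebra under every probability measure. Such maps are closed under composition. Random variables are always understood with respect to completed probability spaces. Mixed strategies are defined as in Aumann (1964).

\begin{definition}[mixed strategies]
A \emph{mixed strategy} of Aqua consists of a probability space $(\Omega,\calF,\prob)$ and a map $\mu : \Omega \times \calV \to \calU$ such that $\mu(\omega,\cdot)$ is strictly causal for a.e.\ $\omega$.
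It is \emph{Borel} if $\mu$ is $\calF \otimes \calB(\calV)$-measurable, and \emph{universal} if $\mu$ is universally measurable on $(\Omega \times \calV, \calF \otimes \calB(\calV))$.
It is \emph{pure} if $\Omega$ is a singleton. It is \emph{with delay}, or \emph{finitely revising}, if a.e.\ $\mu(\omega,\cdot)$ is.
Bard's mixed strategies are defined likewise, and the players randomize independently.
\end{definition}

After deleting a null set, we may assume that a property of almost all sections $\mu(\omega,\cdot)$ holds for all of them.

\begin{remark}
The strategies of Rainer and Solan (2024) are the Borel mixed strategies with delay.
Here is a Borel strategy that has no grid and is not finitely revising: if Bard first departs from $b_0$ at a time $s \in (0,\infty)$, then Aqua switches her action at time $2s$, and otherwise she never switches.
Strict causality cannot be weakened to mere non-anticipation in our results, since in Matching Pennies Aqua could then mismatch Bard at every instant.
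\end{remark}

The next result shows that the play is well defined. Existence and uniqueness are the fixed point theorem cited in the introduction. We include a proof because we also need measurability. It uses the following observation.
\begin{quote}
$(\star)$ Let $(t_\beta)$ be a nondecreasing family of $[0,\infty]$-valued random variables, indexed by the countable ordinals, with $t_{\beta+1} > t_\beta$ whenever $t_\beta < \infty$. Then $t_\alpha = \infty$ a.s.\ for some countable ordinal $\alpha$.
\end{quote}
Indeed, the nonincreasing family of reals $\E[e^{-t_\beta}]$ cannot decrease strictly uncountably many times, so $\E[e^{-t_\alpha}] = \E[e^{-t_{\alpha+1}}]$ for some $\alpha$.

\begin{proposition}
\label{prop:play}
Let $\calW$ be a set of controls, and let $\Sigma : \Omega \times \calW \to \calW$ be universally measurable with strictly causal sections $\Sigma_\omega$.
\begin{enumerate}
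\item[(a)] If $\Sigma_\omega(w) =_t w$ and $\Sigma_\omega(w') =_t w'$, then $w =_t w'$.
\item[(b)] Each $\Sigma_\omega$ has a unique fixed point $w(\omega)$, and $w$ is a random variable.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) If $\Delta(w,w') < t$, then $\Delta(w,w') \geq \min\{t,\Delta(\Sigma_\omega(w),\Sigma_\omega(w'))\} > \Delta(w,w')$, which is absurd.

(b) Uniqueness follows from (a). Let $w^0$ be the default control, and set $w^{\beta+1} := \Sigma_\omega(w^\beta)$ and $t_\beta := \Delta(w^\beta,w^{\beta+1})$. At a countable limit ordinal $\lambda$, let $w^\lambda$ equal $w^\beta$ on $[0,t_\beta)$ for all $\beta < \lambda$, and the default action after $\sup_{\beta<\lambda} t_\beta$.
By induction and strict causality, $w^{\beta'} =_{t_\beta} w^\beta$ and $t_{\beta'} \geq t_\beta$ for $\beta' > \beta$, so the definition is consistent. Moreover, $t_{\beta+1} > t_\beta$ if $t_\beta < \infty$.
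Each $w^\beta$ is a random variable, and it is a fixed point where $t_\beta = \infty$. For each $\omega$ this occurs at a countable stage, and by $(\star)$ a single countable stage works for a.e.\ $\omega$.
\end{proof}

Given universal mixed strategies $\mu$ and $\sigma$, the \emph{play} is the fixed point of $(u,v) \mapsto (\mu(\omega,v),\sigma(\omega',u))$. We refer to part (a) as \emph{local uniqueness}.
By Fubini's Theorem, a bound that Aqua guarantees against all pure universal strategies also holds against all mixed ones.

\begin{lemma}
\label{lem:standard}
Every Borel mixed strategy can be replaced, without changing the distribution of any play, by a Borel mixed strategy on a standard Borel space all of whose sections are strictly causal.
\end{lemma}

\begin{proof}
Since $\calU$ is Polish, there are $F_0,F_1,\ldots \in \calF$ such that $\mu$ is measurable for the product of $\calB(\calV)$ with the $\sigma$-algebra they generate. Hence $\mu(\omega,v) = \widehat\mu(\pi(\omega),v)$, where $\pi := (\mathbf{1}_{F_n})_n$ and $\widehat\mu$ is Borel on $\{0,1\}^\dN \times \calV$.
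The set $S$ of all $z$ for which $\widehat\mu(z,\cdot)$ is strictly causal is coanalytic, because it is defined by a Borel condition for all $v,v'$. It is therefore measurable for the law of $\pi$, and it has probability $1$ because it contains $\pi(\Omega)$. Restrict $\widehat\mu$ to a Borel subset of $S$ of probability $1$.
\end{proof}

The next lemma is the point where Borel measurability matters. It bounds the number of successive times at which Aqua's control can depend, with substantial probability, on new moves of Bard. The bound does not depend on how Bard plays.

Fix $\ep \in (0,1/2)$ and a strategy $\mu$ as in the conclusion of Lemma~\ref{lem:standard}. Fix a countable algebra that generates the Borel sets of $\Omega \times \calV$, and a countable dense subset of $\calU$. Let $\Phi$ be the countable set of maps $\Omega \times \calV \to \calU$ that take finitely many values, all in the dense set, and whose level sets lie in the algebra. Under every probability on $\Omega \times \calV$, every Borel map into $\calU$ is a limit in probability of members of $\Phi$.

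Define a relation $\prec$ on $\calP(\Omega \times \calV) \times \dR_+$ as follows. We write $(Q,s) \prec (Q',t)$ if $Q = Q'$, $s < t$, and there is $n \geq 1$ such that
\begin{equation}
\label{eq:prec}
Q\Bigl( d_t\bigl(\mu(\omega,v),\varphi(\omega,[v]_s)\bigr) > 1/n \Bigr) \geq \ep^2, \qquad \forall \varphi \in \Phi.
\end{equation}
In words, Aqua's control up to time $t$ cannot be predicted from $\omega$ and Bard's control up to time $s$.

\begin{lemma}
\label{lem:bound}
There is a countable ordinal $\alpha$, which depends only on $\mu$ and $\ep$, such that no family $(y_\beta)_{\beta \leq \alpha}$ satisfies $y_\beta \prec y_{\beta'}$ for all $\beta < \beta' \leq \alpha$.
\end{lemma}

\begin{proof}
The left-hand side of \eqref{eq:prec} is a Borel function of $(Q,s,t)$, see Kechris (1995, Theorem 17.25). Since $\Phi$ is countable, $\prec$ is a Borel relation on a standard Borel space.

We show that $\prec$ is well founded. If $(Q,s) \prec (Q,t)$, then every Borel map $\psi : \Omega \times \calV \to \calU$ satisfies
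\begin{equation}
\label{eq:psi}
Q\Bigl( \Delta\bigl(\mu(\omega,v),\psi(\omega,[v]_s)\bigr) < t \Bigr) \geq \ep^2.
\end{equation}
Indeed, the probability in \eqref{eq:prec} exceeds that in \eqref{eq:psi} by at most the probability that $d_t(\psi(\omega,[v]_s),\varphi(\omega,[v]_s)) > 1/n$, which can be made arbitrarily small by the choice of $\varphi$.
Suppose that $(Q,s_{k+1}) \prec (Q,s_k)$ for all $k \in \dN$, and let $s := \lim_k s_k$. Apply \eqref{eq:psi} to $\psi(\omega,v) := \mu(\omega,[v]_s)$. Since $s \leq s_{k+1}$, we obtain
\[ Q\Bigl( \Delta\bigl(\mu(\omega,v),\mu(\omega,[v]_s)\bigr) < s_k \Bigr) \geq \ep^2, \qquad \forall k \in \dN. \]
By strict causality, $\Delta(\mu(\omega,v),\mu(\omega,[v]_s)) > s$ everywhere. The left-hand side therefore tends to $0$, a contradiction.

The boundedness theorem (Kechris, 1995, Theorem 31.1) states that an analytic well-founded relation on a standard Borel space has countable rank. Let $\alpha$ be a countable ordinal larger than the ranks of all points. In a family as in the statement, $y_\alpha$ would have rank at least $\alpha$.
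\end{proof}

We can now construct Bard's response.

\begin{theorem}
\label{th:match}
Let $R$ be matchable, let $T,\ep > 0$, and let $\mu$ be a mixed strategy of Aqua.
\begin{enumerate}
\item[(a)] If $\mu$ is Borel, then Bard has a pure Borel strategy with a grid such that the play satisfies $\E[\err_T(u,v)] \leq \ep$.
\item[(b)] If $\mu$ is universal and finitely revising, then the same holds with a locally finite grid.
\end{enumerate}
\end{theorem}

\begin{proof}
It suffices to take $\ep \in (0,1/2)$ and obtain the bound $2\ep(T+1)$.
In case (a), apply Lemma~\ref{lem:standard} and take $\alpha$ from Lemma~\ref{lem:bound}. In case (b), let $\alpha$ be the first infinite ordinal.
Choose reals $\eta_\beta > 0$, for $\beta < \alpha$, with $\sum_{\beta<\alpha} \eta_\beta \leq \ep$.
Let $(\kappa_\beta)_{\beta<\alpha}$ be independent coins, independent of $\omega$, that equal $0$ with probability $\ep$ and $1$ otherwise. Bard uses these coins for now, and we remove them at the end.

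\medskip
\noindent\emph{Step 1: The construction.}
We define deterministic times $0 = t_0 < t_1 < \cdots \leq T$ and lag rules $L_\beta$, with lags $\delta_\beta$, by transfinite recursion. On $[t_\beta,t_{\beta+1})$ Bard plays $b_0$ if $\kappa_\beta = 0$, and $L_\beta(u)$ if $\kappa_\beta = 1$. At a limit ordinal, $t_\beta$ is the supremum of the preceding times.

Suppose that $\beta < \alpha$, that $t_\beta < T$, and that Bard's behavior before $t_\beta$ has been defined.
Let $(u^{\beta,0},v^{\beta,0})$ be the play in which she follows this behavior and then plays $b_0$ forever.
By Proposition~\ref{prop:static}, choose $L_\beta$ such that
\begin{equation}
\label{eq:lag}
\E\bigl[\err_T\bigl(u^{\beta,0},L_\beta(u^{\beta,0})\bigr)\bigr] \leq \eta_\beta.
\end{equation}
Let $(u^{\beta,1},v^{\beta,1})$ be the play in which she instead uses $L_\beta$ from $t_\beta$ on.
These plays are well defined, because both of Bard's strategies are Borel and have the grid
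\begin{equation}
\label{eq:grid}
\bigcup_{\beta'<\beta} \Bigl( (t_{\beta'} + \delta_{\beta'}\dN) \cap [t_{\beta'},t_{\beta'+1}) \Bigr) \ \cup\ (t_\beta + \delta_\beta\dN),
\end{equation}
where $\dN = \{0,1,2,\ldots\}$. Both plays are functions of $\omega$ and $(\kappa_{\beta'})_{\beta'<\beta}$.
By local uniqueness, $D_\beta := \Delta(u^{\beta,0},u^{\beta,1}) \geq t_\beta$. Set
\[ q_\beta := \max\{ t \in [t_\beta,T] \colon \prob(D_\beta < t) \leq \ep \}, \qquad t_{\beta+1} := \min\{q_\beta + \eta_\beta, T\}. \]
The maximum exists by left continuity, and
\begin{equation}
\label{eq:react}
t_{\beta+1} < T \quad \Longrightarrow \quad \prob(D_\beta < t_{\beta+1}) > \ep.
\end{equation}

The recursion stops at the first $\lambda \leq \alpha$ with $t_\lambda = T$, or at $\lambda = \alpha$ if there is none. After $t_\lambda$ Bard plays $b_0$. Let $(u,v)$ be the resulting play. By local uniqueness, for every $\beta < \lambda$,
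\begin{equation}
\label{eq:consistent}
(u,v) =_{t_{\beta+1}} (u^{\beta,\kappa_\beta},v^{\beta,\kappa_\beta}) \qquad \mbox{and} \qquad [v]_{t_\beta} = v^{\beta,0}.
\end{equation}

\medskip
\noindent\emph{Step 2: In case (a), $t_\lambda = T$.}
Otherwise $\lambda = \alpha$ and $t_\alpha < T$. Let $Q$ be the distribution of $(\omega,v)$, and fix $\beta < \alpha$.
By \eqref{eq:react}, for some $n$ the event $F := \{d_{t_{\beta+1}}(u^{\beta,0},u^{\beta,1}) > 2/n\}$ has probability at least $\ep$.
Let $\varphi \in \Phi$. On $F$, the triangle inequality gives $k \in \{0,1\}$ with
\[ d_{t_{\beta+1}}\bigl(u^{\beta,k},\varphi(\omega,v^{\beta,0})\bigr) > 1/n. \]
The event $F$ and the least such $k$ are determined by $\omega$ and $(\kappa_{\beta'})_{\beta'<\beta}$, and $\kappa_\beta$ takes each of its values with probability at least $\ep$. Hence $F \cap \{\kappa_\beta = k\}$ has probability at least $\ep^2$.
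By \eqref{eq:consistent} and since $u = \mu(\omega,v)$, inequality \eqref{eq:prec} holds for $s = t_\beta$ and $t = t_{\beta+1}$, and thus for all larger $t$.
It follows that $(Q,t_\beta) \prec (Q,t_{\beta'})$ for all $\beta < \beta' \leq \alpha$, contradicting Lemma~\ref{lem:bound}.

\medskip
\noindent\emph{Step 3: In case (b), $\lambda$ is finite, and hence $t_\lambda = T$.}
Otherwise $t_{n+1} < T$ for all $n \in \dN$. By \eqref{eq:react}, each event $F_n := \{\kappa_n = 1,\ D_n < t_{n+1}\}$ has probability at least $\ep(1-\ep)$. Thus infinitely many of them occur with positive probability.
On $F_n$, \eqref{eq:consistent} shows that $\mu(\omega,v)$ and $\mu(\omega,[v]_{t_n})$ differ before $t_{n+1}$. Therefore the grid $\theta(v)$ of $\mu(\omega,\cdot)$ meets $(t_n,t_{n+1})$. Since this grid is locally finite, only finitely many $F_n$ can occur, a contradiction.

\medskip
\noindent\emph{Step 4: The error.}
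The intervals $[t_\beta,t_{\beta+1})$, $\beta < \lambda$, form a countable partition of $[0,T)$.
The event $\{\kappa_\beta = 1,\ D_\beta \geq q_\beta\}$ has probability at least $1-2\ep$. On this event $u =_{q_\beta} u^{\beta,0}$, so that $(u,v)$ coincides with $(u^{\beta,0},L_\beta(u^{\beta,0}))$ a.e.\ on $[t_\beta,q_\beta)$.
By \eqref{eq:lag} and since $t_{\beta+1} - q_\beta \leq \eta_\beta$, the expected measure of the incorrect guesses in $[t_\beta,t_{\beta+1})$ is at most $2\ep(q_\beta - t_\beta) + 2\eta_\beta$.
Summing over $\beta$ gives $\E[\err_T(u,v)] \leq 2\ep(T+1)$.

By Fubini's Theorem, the same bound holds for some fixed realization of the coins. This realization defines a pure Borel strategy. Its grid is given by \eqref{eq:grid} with $\beta = \lambda$ and $\delta_\lambda := 1$, and is locally finite when $\lambda$ is finite.
\end{proof}

\section{Repeated Games with Borel Strategies}
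\label{sec:borel}

Let $g : A \times B \to \dR$ be bounded and Borel, and let $r > 0$ be the discount rate. Bard's payoff under the mixed strategies $\mu$ and $\sigma$ is
\[ \gamma(\mu,\sigma) := \E\left[\int_0^\infty re^{-rt} g(u_t,v_t)\,\rmd t\right], \]
and the \emph{minmax value} in a class of strategies is $\inf_\mu \sup_\sigma \gamma(\mu,\sigma)$, where both players range over this class.
We first show that Aqua can defend the essential minmax value without observing Bard.

\begin{proposition}
\label{prop:brown}
For every $c > \ess(g)$, Aqua has a Borel mixed strategy that does not depend on Bard's control and such that, against every universal strategy, a.s.\ $g(u_t,v_t) \leq c$ for a.e.\ $t$.
\end{proposition}

\begin{proof}
Choose $m \in \calP(A)$ with $m(\{a \colon g(a,b) > c\}) = 0$ for all $b$, and a Borel map $\phi : [0,1) \to A$ that sends the Lebesgue measure to $m$. Aqua plays $u_t := \phi(Z_t \bmod 1)$, where $Z$ is a Brownian motion.

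Let $\sigma$ be a pure universal strategy, let $v := \sigma(u)$, and set
\[ F(t) := \E\bigl[\Leb(\{y \leq t \colon g(u_y,v_y) > c\})\bigr]. \]
Fix $s \geq 0$. The control $w := \sigma([u]_s)$ is determined by $(Z_y)_{y \leq s}$. For $t > s$, the conditional law of $u_t$ given $(Z_y)_{y \leq s}$ is absolutely continuous with respect to $m$. Hence $g(u_t,w_t) \leq c$ a.s., and
\[ 0 \leq F(s+h) - F(s) \leq h\,\prob(\Delta(v,w) < s+h) = o(h), \]
because $\Delta(v,w) > s$. The Lipschitz function $F$ has right derivative $0$ everywhere, so $F \equiv 0$.
\end{proof}

\begin{theorem}
\label{th:borel}
The minmax value in Borel mixed strategies is $\ess(g)$. Against every Borel mixed strategy $\mu$ and for every $\ep > 0$, Bard has a pure Borel strategy $\sigma$ with a grid such that $\gamma(\mu,\sigma) \geq \ess(g) - \ep$.
If $\mu$ is universal and finitely revising, she has such a strategy with delay.
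\end{theorem}

\begin{proof}
Proposition~\ref{prop:brown} gives the upper bound. For $c < \ess(g)$, the set $R := \{g > c\}$ is matchable by the definition of $\ess(g)$, and
\[ \gamma(\mu,\sigma) \geq c - (|c| + \|g\|_\infty)\bigl(r\,\E[\err_T(u,v)] + e^{-rT}\bigr). \]
Take $T$ large and apply Theorem~\ref{th:match}.
\end{proof}

\begin{remark}
\label{rem:pure}
Suppose that $B$ is Polish and that $g(a,\cdot)$ is lower semicontinuous for every $a$. This includes the case where $B$ is at most countable, with the discrete topology. Then $\ess(g) = \pure(g)$. Indeed, if $m(\{a \colon g(a,b) > c\}) = 0$ for all $b$, then some $a$ satisfies $g(a,b) \leq c$ for all $b$ in a countable dense set, and hence for all $b$.

In general the three quantities differ. For $A = B = \{0,1\} \times [0,1]$ and $g(a,b) = \mathbf{1}_{\{a_1 = b_1\}} + \mathbf{1}_{\{a_2 = b_2\}}$, we have $\mix(g) = 1/2$, $\ess(g) = 1$, and $\pure(g) = 2$.
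\end{remark}

Consider now a finite set of players with standard Borel action sets $A^j$. A strategy of player~$j$ is a strictly causal map from the controls of the others to her own controls. The players randomize independently, and Proposition~\ref{prop:play} defines the play.

\begin{corollary}
\label{cor:many}
Suppose that $A^i$ is Polish, and that player $i$'s payoff function $g^i$ is bounded, Borel, and lower semicontinuous in $a^i$. Then her minmax value in Borel mixed strategies is $\inf_{a^{-i}} \sup_{a^i} g^i(a^{-i},a^i)$.
She obtains this amount, up to any $\ep > 0$, by a pure response with a grid. The grid can be taken locally finite if her opponents' strategies are finitely revising.
\end{corollary}

\begin{proof}
Constant actions of the opponents give the upper bound. For the lower bound, apply Lemma~\ref{lem:standard} to each opponent, and let $\omega$ be the vector of their random draws. For each control $v$ of player~$i$, their strategies have a unique joint fixed point $\mu(\omega,v)$. The map $\mu$ has a Borel graph, so it is Borel. Composing with the maps $\pi$ of Lemma~\ref{lem:standard}, we may also regard $\mu$ as a jointly measurable map on the original probability spaces.

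Let $v \neq v'$, $u := \mu(\omega,v)$, and $u' := \mu(\omega,v')$. If $s := \Delta(u,u') \leq \Delta(v,v')$, then the two plays coincide up to $s$, so by strict causality the controls of every opponent coincide beyond $s$, a contradiction. Thus $\mu$ is a Borel mixed strategy.
If the opponents are finitely revising, then so is $\mu$: take for $\theta(v)$ the union of their grids along the play $(u,v)$.
Now apply Theorem~\ref{th:borel} and Remark~\ref{rem:pure}.
\end{proof}

\section{Repeated Games with Universally Measurable Strategies}
\label{sec:universal}

In this section we construct a universal strategy with which Aqua defends $\mix(g)$. She plays independent actions, extremely fast at first and then more and more slowly. Whenever Bard gains a noticeable advantage, she starts afresh.

By an affine change of payoffs, assume that $0 \leq g \leq 1$. Fix $\ep > 0$, $c > \mix(g)$, and $m \in \calP(A)$ with $\int g(a,b)\,m(\rmd a) \leq c$ for all $b$.
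For $k \in \dZ$ set $N_k := n(1+|k|)$, where the integer $n \geq 4/\ep$ is so large that
\begin{equation}
\label{eq:n}
\sum_{k \in \dZ} N_k \exp(-\ep^2 N_k/8) \leq 1/2.
\end{equation}

Aqua draws a family $\omega = (\xi_q)_{q \in \dQ_+}$ of independent actions with law $m$.
For $s \geq 0$, divide each \emph{block} $[s+2^k,s+2^{k+1})$ into $N_k$ half-open \emph{cells} of equal length. The cells partition $(s,\infty)$, and each has an immediate predecessor. The \emph{label} of a cell is the first rational number, in a fixed enumeration, that lies in its predecessor.
Thus the labels are distinct, larger than $s$, and Borel functions of $s$, and each label lies to the left of its cell.
For $t > s$, let $\nu^s_t := \xi_q$, where $q$ is the label of the cell that contains $t$. For $w \in \calV$, set
\[ S(s,t;w) := \int_s^t \bigl(g(\nu^s_y,w_y) - c\bigr)\,\rmd y. \]

\begin{lemma}
\label{lem:noise}
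Fix $s \geq 0$ and $w \in \calV$. Almost surely, $S(s,t;w) \leq \ep(t-s)$ for all $t > s$ sufficiently close to $s$. With probability at least $1/2$, this holds for all $t > s$.
\end{lemma}

\begin{proof}
Let $X_1,\ldots,X_{N_k}$ be the averages of $g(\nu^s_y,w_y)$ over the cells of block $k$. They are independent and $[0,1]$-valued, with means at most $c$. Call the block \emph{good} if $\sum_{i \leq j} (X_i - c) \leq \ep N_k/4$ for all $j \leq N_k$.
By Hoeffding's (1963) inequality and a union bound, it fails to be good with probability at most $N_k\exp(-\ep^2N_k/8)$.

The integral of $g(\nu^s_y,w_y) - c$ over any initial part of a good block $k$ is at most $\frac{2^k}{N_k}(\frac{\ep N_k}{4} + 1) \leq \ep 2^{k-1}$. So if all blocks $j \leq k$ are good and $t$ lies in block $k$, then $S(s,t;w) \leq \ep 2^k \leq \ep(t-s)$.
Both claims follow from \eqref{eq:n}, the first by the Borel--Cantelli Lemma.
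\end{proof}

Given $(\omega,v)$ and $s \geq 0$, let
\[ \rho(s) := \inf\{ t > s \colon S(s,t;v) \geq 2\ep(t-s) \}, \]
with $\inf\emptyset = \infty$. If $s < \rho(s) < \infty$, the infimum is attained. Define the \emph{restart times} by $\tau_0 := 0$,
\[ \tau_{\beta+1} := \begin{cases} \rho(\tau_\beta), & \mbox{if } \tau_\beta < \infty \mbox{ and } \rho(\tau_\beta) > \tau_\beta,\\ \infty, & \mbox{otherwise,} \end{cases} \]
and by taking suprema at limit ordinals. These times increase strictly while they are finite, so they reach $\infty$ at a countable ordinal, which depends on $(\omega,v)$. Aqua's strategy is
\[ \mu(\omega,v)_t := \nu^{\tau_\beta}_t \qquad \mbox{for } t \in (\tau_\beta,\tau_{\beta+1}). \]
For a countable ordinal $\alpha$, let $\mu_\alpha$ be the variant that makes no restart after $\tau_\alpha$, that is, plays $\nu^{\tau_\alpha}$ on $(\tau_\alpha,\infty)$.

\begin{lemma}
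\label{lem:strategy}
Each $\mu_\alpha$ is a Borel mixed strategy, and $\mu$ is a universal mixed strategy. The restart times in $[0,t]$, and the restriction of $\mu(\omega,v)$ to $[0,t]$, depend only on $(\xi_q)_{q \leq t}$ and $[v]_t$.
\end{lemma}

\begin{proof}
For $s \leq t$, the restriction of $\nu^s$ to $(s,t]$ depends only on $(\xi_q)_{q \leq t}$. Hence the set $\{y \in (s,t] \colon S(s,y;v) \geq 2\ep(y-s)\}$ depends only on these variables and on $[v]_t$. The restart that follows $s$ occurs by time $t$ if and only if this set has a least element, and then it occurs at that element. The last assertion follows by transfinite induction.

Let $v =_t v'$. The first index $\beta'$ with $\tau_{\beta'} > t$ is the same for $v$ and $v'$, and is a successor $\beta+1$. Both responses follow $\nu^{\tau_\beta}$ until the smaller of the two values of $\tau_{\beta+1}$, which exceeds $t$. So $\mu(\omega,\cdot)$ is strictly causal. The same argument applies to $\mu_\alpha$.

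The function $S(s,t;v)$ is continuous in $t$ and Borel in $(s,\omega,v)$, so $\rho(s)$ is Borel in $(s,\omega,v)$. Therefore $\tau_\alpha$ and $\mu_\alpha$ are Borel for every countable $\alpha$. By $(\star)$, under any probability on $\Omega \times \calV$ there is a countable $\alpha$ such that a.s.\ $\tau_\alpha = \infty$, and hence $\mu = \mu_\alpha$. Thus $\mu$ is universally measurable.
\end{proof}

\begin{proposition}
\label{prop:defend}
When $\mu$ is played against any universal strategy of Bard, almost surely
\begin{equation}
\label{eq:defend}
\int_0^t g(u_y,v_y)\,\rmd y \leq (c+2\ep)t, \qquad \forall t \geq 0.
\end{equation}
\end{proposition}

\begin{proof}
Let $\sigma$ be a pure universal strategy, and evaluate the restart times along the play $(u,v)$. Let $\calF_t$ be generated by $(\xi_q)_{q \leq t}$ and the null sets.
By Lemma~\ref{lem:strategy} and local uniqueness, the play on $[0,t]$ and the restart times in $[0,t]$ depend only on $(\xi_q)_{q \leq t}$. By Fubini's Theorem, a random variable with this property is $\calF_t$-measurable.
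Hence, for each countable $\beta$, $\tau := \tau_\beta$ is a stopping time, and $w := \sigma([u]_\tau)$ is $\calF_\tau$-measurable on $\{\tau < \infty\}$.

We claim that, given $\calF_\tau$ and on $\{\tau < \infty\}$, the values of $\nu^\tau$ on its cells are independent with law $m$. Fix finitely many cells, specified by their blocks and their positions in the blocks, and distinct rationals $q_1,\ldots,q_l$. Let $F \in \calF_\tau$, and let $F'$ be the part of $F \cap \{\tau<\infty\}$ on which these cells have the labels $q_1,\ldots,q_l$. On $F'$ we have $\tau < q := \min_i q_i$. So $F'$ is the increasing union, as $t \uparrow q$, of the events $F' \cap \{\tau \leq t\} \in \calF_t$, and is independent of $(\xi_{q_1},\ldots,\xi_{q_l})$. Summing over $q_1,\ldots,q_l$ proves the claim.

Lemma~\ref{lem:noise} therefore applies, conditionally on $\calF_\tau$, to $s = \tau$ and $w$.
Since $\sigma$ is strictly causal, $\Delta(v,w) > \tau$, and $S(\tau,t;v) = S(\tau,t;w)$ for $t \leq \Delta(v,w)$. Consequently, a.s.\ on $\{\tau_\beta < \infty\}$,
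\begin{equation}
\label{eq:restart}
\rho(\tau_\beta) > \tau_\beta \qquad \mbox{and} \qquad \prob\bigl(\tau_{\beta+1} \geq \Delta(v,w) \mid \calF_{\tau_\beta}\bigr) \geq 1/2.
\end{equation}

By $(\star)$, there is a countable $\alpha_*$ with $\tau_{\alpha_*} = \infty$ a.s. So, outside a single null set, $\tau_{\beta+1} = \rho(\tau_\beta)$ for every $\beta$ with $\tau_\beta < \infty$. By the definition of $\rho$ and continuity, $S(\tau_\beta,t;v) \leq 2\ep(t-\tau_\beta)$ for all finite $t \in [\tau_\beta,\tau_{\beta+1}]$. Summing over the countably many intervals between restarts gives \eqref{eq:defend}.
\end{proof}

Bard can obtain $\mix(g)$, up to a small error, without observing Aqua.

\begin{proposition}
\label{prop:open}
For every universal mixed strategy $\mu'$ of Aqua, every $c_1 < \mix(g)$, and every $T > 0$, there is $v \in \calV$ such that
$\E\bigl[\int_0^T g(\mu'(\omega,v)_t,v_t)\,\rmd t\bigr] \geq c_1T$.
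\end{proposition}

\begin{proof}
Consider the pairs $(s,v)$ such that $s \in [0,T]$, $v = [v]_s$, and the required inequality holds with $s$ in place of $T$. Order them by extension. Gluing along a cofinal sequence gives an upper bound to every chain, by causality and continuity of the integral. By Zorn's Lemma there is a maximal pair $(s,v)$. Suppose that $s < T$.

Let $m_t$ be the law of $\mu'(\omega,v)_t$, and fix $c_2 \in (c_1,\mix(g))$. The set $\{(t,b) \colon \int g(a,b)\,m_t(\rmd a) > c_2\}$ is Borel and has a nonempty section at every $t$. By the Jankov--von Neumann Theorem (Kechris, 1995, Theorem 18.1), it has a Lebesgue measurable selection $t \mapsto b(t)$. Let $v'$ equal $v$ before $s$ and $b(\cdot)$ afterwards. Then
\[ \E\left[\int_s^{s+h} g(\mu'(\omega,v')_t,v'_t)\,\rmd t\right] \geq c_2h - h\,\prob\bigl(\Delta(\mu'(\omega,v),\mu'(\omega,v')) < s+h\bigr). \]
By strict causality, the right-hand side is at least $c_1h$ for small $h > 0$. So $(s+h,[v']_{s+h})$ extends $(s,v)$, a contradiction.
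\end{proof}

\begin{theorem}
\label{th:universal}
For every bounded Borel $g$, the minmax value in universal mixed strategies is $\mix(g)$. The repeated game has a value in this class if and only if the one-shot game has a value in mixed strategies, and then the two values coincide.
\end{theorem}

\begin{proof}
Integrating \eqref{eq:defend} by parts gives $\gamma(\mu,\sigma) \leq c+2\ep$ for every $\sigma$, which yields the upper bound.
For the lower bound, fix Aqua's strategy and $h > 0$. Once Bard's control on $[0,kh)$ is fixed, Aqua's continuation from time $kh$ is a universal mixed strategy. Applying Proposition~\ref{prop:open} to the intervals $[kh,(k+1)h)$ in turn, we obtain a control whose expected average payoff on each of them is at least $c_1$. Its discounted payoff is at least $c_1 - O(h)$.
The second assertion follows by exchanging the roles of the players.
\end{proof}

\begin{corollary}
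In continuous-time Matching Pennies, the minmax and maxmin values in Borel mixed strategies are $1$ and $0$. In universal mixed strategies the game has the value $1/2$.
\end{corollary}

By the last part of Theorem~\ref{th:borel}, universal measurability does not help Aqua as long as she is finitely revising. The construction above also shows that the grids in Theorem~\ref{th:borel} cannot be replaced by grids of bounded order type when $\mix(g) < \ess(g)$.

\begin{proposition}
\label{prop:sharp}
For every countable ordinal $\zeta$ and every $c' > \mix(g)$, Aqua has a Borel mixed strategy against which every pure universal strategy with a grid of order type at most $\zeta$ obtains at most $c'$.
\end{proposition}

\begin{proof}
Choose $c$ and $\ep$ with $c + 2\ep \leq c'$, and let $\alpha$ be the order type of $\zeta \times \dN$ in the lexicographic order. Let $\sigma$ have a grid $\theta$ of order type at most $\zeta$, and consider its play against $\mu$.

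Fix $s \in \theta$. If $\tau_\beta \in [s,s^+)$, then $\Delta(v,w) \geq s^+$ in \eqref{eq:restart}. Hence
\[ \prob\bigl(\tau_\beta,\tau_{\beta+1},\ldots,\tau_{\beta+j} \in [s,s^+)\bigr) \leq 2^{-j}, \qquad \forall j \in \dN. \]
There are countably many $s \in \theta$ and $\beta < \alpha_*$, so a.s.\ every interval $[s,s^+)$ contains finitely many restart times. The finite restart times then have order type at most $\alpha$, so that $\tau_\alpha = \infty$.
Therefore the play is a.s.\ also the play of $\mu_\alpha$ against $\sigma$, and it satisfies \eqref{eq:defend}. The strategy $\mu_\alpha$ is as required.
\end{proof}

\section{Differential Games}
\label{sec:diff}

Let $f : \dR^d \times A \times B \to \dR^d$ and $g : \dR^d \times A \times B \to \dR$ be bounded, Borel, and Lipschitz in $x \in \dR^d$ uniformly in $(a,b)$. Given an initial state $x_0$, the state and Bard's payoff are
\[ x_t = x_0 + \int_0^t f(x_s,u_s,v_s)\,\rmd s, \qquad \gamma(\mu,\sigma) := \E\left[\int_0^\infty re^{-rt} g(x_t,u_t,v_t)\,\rmd t\right]. \]
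By Picard iteration, $x_t$ is a Borel function of the play up to time $t$. For $\val \in \{\ess,\mix\}$, set
\[ G_{x,p}(a,b) := rg(x,a,b) + p \cdot f(x,a,b), \qquad H_{\val}(x,p) := \val(G_{x,p}). \]
Both $\ess$ and $\mix$ are $1$-Lipschitz for the supremum norm. Hence $H_{\val}(\cdot,0)$ is bounded and, for some constant $K$,
\begin{equation}
\label{eq:H}
|H_{\val}(x,p) - H_{\val}(y,p')| \leq K(1+|p|)|x-y| + K|p-p'|.
\end{equation}
Under these two conditions, the equation
\[ rV - H_{\val}(x,DV) = 0 \quad \mbox{in } \dR^d \]
has a unique bounded and uniformly continuous viscosity solution, see Souganidis (1985) and Crandall and Lions (1986). We denote it by $V_{\val}$.

\begin{theorem}
\label{th:diff}
\begin{enumerate}
\item[(a)] The minmax value in Borel mixed strategies is $V_{\ess}(x_0)$, and so is the minmax value in Borel mixed strategies with delay.
\item[(b)] The minmax value in universal mixed strategies is $V_{\mix}(x_0)$.
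\item[(c)] If $A$ and $B$ are compact metric spaces and $f$ and $g$ are continuous, then $H_{\ess}(x,p) = \min_a \max_b G_{x,p}(a,b)$, and the game has the value $V_{\mix}(x_0)$ in universal mixed strategies.
\end{enumerate}
\end{theorem}

\begin{proof}
We prove (a) and (b) together. Fix one of the three classes of strategies and the corresponding operator $\val$, and write $H = H_{\val}$ and $V = V_{\val}$. For every bounded Borel $G : A \times B \to \dR$ and all $h,\ep > 0$, we have shown the following.
\begin{itemize}
\item[(L)] Against each strategy of Aqua in the class, Bard has a pure Borel strategy in the class, with a grid, such that $\E[\int_0^h G(u_t,v_t)\,\rmd t] \geq (\val(G) - \ep)h$.
\item[(U)] Aqua has a strategy in the class such that $\E[\int_0^h G(u_t,v_t)\,\rmd t] \leq (\val(G) + \ep)h$ against every universal strategy. If $\val = \ess$, it does not depend on Bard's control.
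\end{itemize}
Indeed, (L) follows from Theorem~\ref{th:match} or Proposition~\ref{prop:open}, and (U) from Proposition~\ref{prop:brown} or Proposition~\ref{prop:defend}.
We concatenate these strategies by a standard form of extremal aiming, see Krasovskii and Subbotin (1988) and Clarke, Ledyaev, and Subbotin (1997).

\medskip
\noindent\emph{Step 1: Regularization.}
Fix $\ep > 0$. For $\eta > 0$, let $W(x) := \max_y \{V(y) - |x-y|^2/(2\eta)\}$, choose a maximizer $y = y(x)$, and set $p(x) := (y-x)/\eta$. The function $W$ is bounded and Lipschitz, $p$ is bounded, and
\begin{equation}
\label{eq:semi}
W(x') \geq W(x) + p(x) \cdot (x'-x) - |x'-x|^2/(2\eta), \qquad \forall x,x' \in \dR^d.
\end{equation}
We have $V(x) \leq W(x) \leq V(y)$ and $|x-y|^2/(2\eta) \leq V(y) - V(x)$. Since $V$ is bounded and uniformly continuous, $|x-y|$ and $|x-y|^2/\eta$ tend to $0$ with $\eta$, uniformly in $x$.
The subsolution property at $y$ gives $rV(y) \leq H(y,p(x))$. By \eqref{eq:H}, we can therefore fix $\eta$ such that
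\begin{equation}
\label{eq:sub}
|W(x) - V(x)| \leq \ep \quad \mbox{and} \quad H(x,p(x)) \geq rW(x) - \ep, \qquad \forall x \in \dR^d.
\end{equation}

\medskip
\noindent\emph{Step 2: One period.}
Let $h \in (0,1)$, and let $z_k$ be obtained by rounding the coordinates of $x_{kh}$ down to multiples of $h^2$. Since $f$ is bounded, $z_k$ has finitely many possible values. Set
\[ I_k := \int_{kh}^{(k+1)h} re^{-r(t-kh)} g(x_t,u_t,v_t)\,\rmd t + e^{-rh}W(x_{(k+1)h}) - W(x_{kh}). \]
We have $|x_{kh} - z_k| = O(h^2)$, and $|x_t - z_k| = O(h)$ throughout the period. Using \eqref{eq:semi} at $x = z_k$ and the Lipschitz property of $f$, $g$, and $W$, we obtain, for every play,
\begin{equation}
\label{eq:period}
I_k \geq \int_{kh}^{(k+1)h} G_{z_k,p(z_k)}(u_t,v_t)\,\rmd t - rhW(z_k) - Ch^2,
\end{equation}
where $C$ does not depend on $h$, $k$, or the play.

\medskip
\noindent\emph{Step 3: Bard's response.}
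Fix a strategy $\mu$ of Aqua in the class, and complete $\calF$. Suppose that Bard's pure strategy has been defined on $[0,kh)$. Then the play on this interval, and $z_k$, are measurable functions of $\omega$.
Aqua's continuation strategy maps $(\omega,v')$ to the part after time $kh$ of $\mu(\omega,\widetilde v)$, where $\widetilde v$ follows the play until $kh$ and then follows $v'$. For each $z$ with $\prob(z_k = z) > 0$, it is a mixed strategy of the same class under $\prob(\,\cdot \mid z_k = z)$.

Bard computes $z_k$ from the past play. If $z_k = z$, she uses on $[kh,(k+1)h)$ the response that (L) provides against this continuation for $G = G_{z,p(z)}$. If $z$ has probability $0$, she plays $b_0$.
Finitely many grids are involved in each period, and their union is a grid, locally finite if each of them is. So this recursion defines a pure Borel strategy in the class.
By local uniqueness, (L), \eqref{eq:sub}, and \eqref{eq:period}, we have $\E[I_k] \geq -(2\ep + Ch)h$. Multiplying by $e^{-rkh}$ and summing over $k$, we get
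\[ \gamma(\mu,\sigma) \geq V(x_0) - \ep - (2\ep + Ch)\,\frac{h}{1-e^{-rh}}. \]
Letting $h$ and then $\ep$ tend to $0$ shows that the minmax value is at least $V(x_0)$.

\medskip
\noindent\emph{Step 4: Aqua's strategy.}
Repeat Steps 1 and 2 with $W(x) := \min_y \{V(y) + |x-y|^2/(2\eta)\}$ and $p(x) := (x-y)/\eta$, using the supersolution property. This gives $|W-V| \leq \ep$, $H(x,p(x)) \leq rW(x) + \ep$, and the reverse of \eqref{eq:period} with $+Ch^2$ in place of $-Ch^2$.

In period $k$, Aqua uses the strategy that (U) provides for $G_{z_k,p(z_k)}$, with an independent random draw for each period and each value of $z_k$. This is a strategy in the class. When $\val = \ess$, it has the grid $h\dN$.
Fix a pure universal strategy of Bard and the draws of the periods before $k$. Then the play up to $kh$ is fixed, and Bard's continuation is a pure universal strategy. By (U) and local uniqueness, $\E[I_k] \leq (2\ep + Ch)h$. Summing as before shows that the minmax value is at most $V(x_0)$. This proves (a) and (b).

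\medskip
\noindent\emph{Step 5: Proof of (c).}
The formula for $H_{\ess}$ follows from Remark~\ref{rem:pure}. Apply (b) to the game with payoff function $-g$ and the roles of the players exchanged. By the minmax theorem, its Hamiltonian is $-H_{\mix}(x,-p)$, and the corresponding solution is $-V_{\mix}$. Hence the maxmin value of the original game in universal mixed strategies is also $V_{\mix}(x_0)$.
\end{proof}

\end{document}
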